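\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator{\CE}{CE}

\title{\bf Second-Order Coverage of Bayesian Simultaneous Credible Bands for Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian simultaneous credible band (BSCB) brings prior knowledge into inference about a whole dose--response curve. Yang, Han, Liu and Hall (2026) showed that, in polynomial regression, it is asymptotically equivalent to the frequentist simultaneous confidence band (FSCB), so that its coverage error tends to zero. We replace this limit by a finite-sample expansion whose constants do not depend on the design or the covariate interval. For a smooth prior the coverage error equals an explicit term of order $n^{-1}$ plus $O(n^{-2})$. The leading term is a heat operator applied to the prior density, with the error variance as time. It follows that the priors with error $o(n^{-1})$ at every parameter value are exactly the location mixtures of one conjugate normal prior, whose covariance is determined by the band. These mixtures achieve error $O(n^{-2})$ even when centred at a wrong value, whereas every proper prior with a smooth positive density undercovers at rate $n^{-1}$ on an open set. Finally, we construct a prior whose BSCB, for all large $n$, has coverage above the nominal level at every parameter value and a smaller weighted average width than the FSCB for every data set.
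\end{abstract}

\section{Introduction}\label{sec:intro}

A simultaneous band describes the uncertainty about a regression function over a whole range of the covariate. In a dose--response study, it allows the dose to be chosen after the curve has been inspected. The frequentist simultaneous confidence band (FSCB) has exact coverage in repeated sampling. The Bayesian simultaneous credible band (BSCB) of \citet{yang} has exact posterior coverage and can use historical information. A trial that reports a BSCB also needs to know how the prior affects its frequentist error rate.

Earlier work on this question is of three kinds.
(i) First-order results: \citet[Theorem 3.1]{yang} use the Bernstein--von Mises theorem to show that the BSCB and the FSCB are asymptotically equivalent, so that the coverage of the BSCB tends to $1-\alpha$. Their Theorem 3.2 shows that the bands coincide under the independent Jeffreys prior.
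(ii) Finite-sample bounds: \citet{yano} bound the coverage error of credible rectangles centred at the least squares estimator, and of bands derived from them. They allow growing dimension and non-normal errors.
(iii) Probability matching: the theory begun by \citet{welch} expands the coverage of posterior quantiles, highest posterior density regions and related sets; see \citet{ghosh}, \citet{sweeting} and \citet{datta}. The observation that two-sided intervals have error $O(n^{-1})$ under smooth priors goes back to \citet{hartigan}.

These results leave the size of the coverage error of the BSCB undetermined. The first gives no rate. With unknown variance, the bounds in the second are no smaller than order $n^{-1/2}$. The expansions in the third concern smooth statistics, whereas the BSCB is defined by a supremum over a continuum of constraints, with a centre, a shape and a critical constant that all depend on the data.

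We work in the setting of \citet{yang}, with fixed degree and normal errors, and make three contributions.
First, we expand the centre, the width and the coverage of the BSCB. The coverage error has an explicit $n^{-1}$ term and, for smooth priors, a remainder of order $n^{-2}$.
Second, we find all smooth positive priors for which the $n^{-1}$ term vanishes. They form an infinite-dimensional family that contains informative conjugate priors.
Third, we show that an unmodified BSCB can be a valid confidence band in finite samples and also be narrower on average than the FSCB. This is a Stein effect. For spheres about a normal mean with known variance, such effects were found by \citet{brown} and \citet{joshi}, and \citet{berger} studied regions built from the posterior mean and covariance; see the survey by \citet{casella}. Our construction borrows the use of superharmonic functions from \citet{stein}.

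Section~\ref{sec:method} defines the bands and the quantities in the expansion. Section~\ref{sec:theory} states the results, Section~\ref{sec:appl} applies them to common priors, and Section~\ref{sec:disc} discusses their scope. The proofs are in Appendices \ref{app:A}--\ref{app:C}.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Let $\bm Y=\bm X\theta+\bm e$ with $\bm e\sim\mathcal N(0,\sigma^2V)$. Here $V$ is known and positive definite, $\sigma$ is unknown, and $\bm X$ has full column rank with rows $(1,x_i,\dots,x_i^p)$, $1\le i\le n$, where $p\ge2$. Write $\bm x=(1,x,\dots,x^p)^T$ and
\[
d=p+1,\quad \nu=n-d,\quad \eps=\nu^{-1/2},\quad \Sigma=(\bm X^TV^{-1}\bm X)^{-1},\quad J=(\nu\Sigma)^{1/2}.
\]
Let $\hat\theta$ be the generalized least squares estimator, $\hat\sigma^2$ the unbiased estimator of $\sigma^2$, and $\se(x)=\hat\sigma(\bm x^T\Sigma\bm x)^{1/2}$. A data set always means one with $\hat\sigma>0$.

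Fix $\alpha\in(0,1)$ and a finite interval $[a,b]$. A prior is a nonzero measure $\Pi$ for $(\theta,\sigma)$, possibly improper. \emph{Prior densities are taken with respect to $d\theta\,d\sigma/\sigma$}, so the independent Jeffreys prior has constant density. The BSCB is
\[
\bm x^T\E(\theta\mid\bm Y)\pm h_B(x),\qquad
h_B(x)=\lambda_B\{\operatorname{Var}(\bm x^T\theta\mid\bm Y)\}^{1/2},
\]
where $\lambda_B$ is the smallest constant for which the band contains $\bm x^T\theta$ on all of $[a,b]$ with posterior probability at least $1-\alpha$. By continuity, the open interval gives the same band. Its coverage error is
\[
\CE(\theta_0,\sigma_0)=\PP_{\theta_0,\sigma_0}\{\bm x^T\theta_0\text{ lies in the BSCB for all }x\in[a,b]\}-(1-\alpha).
\]

\subsection{Geometry of the frequentist band}

Put
\[
u(x)=\frac{\Sigma^{1/2}\bm x}{|\Sigma^{1/2}\bm x|},\quad
U=\{\pm u(x):a\le x\le b\},\quad
N(z)=\max_{u\in U}u^Tz,\quad K_t=\{N\le t\}.
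\]
Then $N$ is a norm on $\RR^d$ and $N(z)\le|z|$. For almost every $z$ the maximizer is unique and equals $u_z=\nabla N(z)$. Given a base point $(\theta_0,\sigma_0)$, define
\[
Z=\Sigma^{-1/2}(\theta_0-\hat\theta)/\sigma_0,\qquad
W=\eps^{-1}\log(\sigma_0/\hat\sigma),\qquad \xi=(Z,W).
\]
If the base point is the true parameter, then $Z\sim\mathcal N(0,I)$ and $e^{-2\eps W}\sim\chi^2_\nu/\nu$ are independent, and $T=e^{\eps W}Z$ is multivariate $t$. Let $\lambda$ and $\lambda_\nu$ be the $1-\alpha$ quantiles of $N(Z)$ and $N(T)$ under this law. The FSCB is $\bm x^T\hat\theta\pm h_F(x)$ with $h_F(x)=\lambda_\nu\se(x)$.

The expansion involves the following quantities, which do not depend on the prior:
\begin{equation}\label{eq:AB}
\begin{gathered}
A=\E[(I-ZZ^T)\one\{Z\in K_\lambda\}],\qquad \tau=\tr A,\qquad B=JAJ/\tau,\\
A_*=\E[(d-|Z|^2)u_Zu_Z^T\one\{Z\in K_\lambda\}].
\end{gathered}
\end{equation}
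They can be computed from a simulation of the kind used for the critical constant. The matrices $A$ and $B$ are positive definite (Lemma~\ref{lem:surface}). For a symmetric matrix $D$ and $u\in U$, let
\[
\ell_u(D)=\tfrac12\big[u^TDu+\tau^{-1}\tr\{(A-A_*)D\}\big].
\]

\subsection{Local description of the prior}

Near the base point we use the coordinates $z=J^{-1}(\theta-\theta_0)/\sigma_0$ and $v=\log(\sigma/\sigma_0)$. Let $\Pi_0$ be any positive multiple of the image of $\Pi$ in these coordinates. We compare $\Pi_0$ with a polynomial.

Fix $M\ge1$ and let $0\le\rho\le1$. A polynomial $f(z,v)$ of degree at most three has \emph{size $\rho$} if $f(0)=1$, the coefficients of $z_1,\dots,z_d$ are at most $M\rho$ in modulus, and all other nonconstant coefficients are at most $M\rho^2$ in modulus. For such an $f$, put
\[
g=\nabla_z\log f(0),\quad H=\nabla_z^2\log f(0),\quad
\kappa=\partial_v\log f(0),\quad D=H+\kappa I.
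\]
With $\Lambda(z,v)=(1+|z|)e^{|v|}$, the lack of fit is the weighted total variation distance
\begin{equation}\label{eq:r}
r=\eps^{-d-1}\int\Lambda(z/\eps,v/\eps)^{-M}\,\big|\Pi_0(dz,dv)-f(z,v)\,dz\,dv\big|.
\end{equation}
Usually $f$ is a Taylor polynomial of the prior density and $\rho=1$. Smaller values of $\rho$ are needed in Section~\ref{sec:dom}.

\section{Theoretical properties}\label{sec:theory}

We first give the expansion for a general prior. We then identify the priors that remove its leading term, and finally use it to obtain a finite-sample guarantee.

\subsection{Second-order property of the general BSCB}

\begin{theorem}\label{thm:main}
There are constants $C$ and $\nu_0$, depending only on $p$, $\alpha$ and $M$, with the following property. Let $\nu\ge\nu_0$, let $f$ have size $\rho$, and suppose that $r\le1$. Then the posterior of $\theta$ is proper with finite second moments, and the following hold.
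\begin{enumerate}
\item[(a)] The coverage error satisfies
\[
\Big|\CE(\theta_0,\sigma_0)-\frac{\tau\kappa-\tr(AH)-g^TAg}{2\nu}\Big|
\le C\Big(r+\frac{\rho^2}{\nu^2}\Big).
\]
\item[(b)] For every data set with $(r+\rho\eps)\Lambda(\xi)^C\le1/C$ and every $x\in[a,b]$,
\begin{align*}
\Big|\frac{\bm x^T\E(\theta\mid\bm Y)-\bm x^T\hat\theta}{\se(x)}-\eps\,u(x)^Tg\Big|
&\le C(r+\rho\eps^2)\Lambda(\xi)^C,\\
\Big|\frac{h_B(x)}{h_F(x)}-1-\eps^2\ell_{u(x)}(D)\Big|
&\le C(r+\rho^2\eps^3)\Lambda(\xi)^C.
\end{align*}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} places no condition on the design, on $V$ or on the interval. Part (b) is deterministic and holds for any base point. At the true parameter $\Lambda(\xi)=O_P(1)$, so (b) quantifies the equivalence of the two bands. For the independent Jeffreys prior we may take $f=1$ and $\rho=r=0$, and every error term vanishes. The proof is in Appendix~\ref{app:B}.

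Call $\Pi$ \emph{tempered} if $\int\Lambda(\theta,\log\sigma)^{-k}d\Pi<\infty$ for some $k$. Every proper prior is tempered.

\begin{corollary}\label{cor:rates}
Suppose that the eigenvalues of $n\Sigma$ stay bounded away from $0$ and $\infty$. Let $\Pi$ be a fixed tempered prior with a positive density $\pi$ near $(\theta_0,\sigma_0)$.
\begin{enumerate}
\item[(a)] If $\pi$ is continuous at $(\theta_0,\sigma_0)$, then $\CE(\theta_0,\sigma_0)\to0$. If $\pi$ differs from a polynomial by $O(|\theta-\theta_0|^s+|\sigma-\sigma_0|^s)$ with $0<s\le2$, then $\CE(\theta_0,\sigma_0)=O(n^{-s/2})$.
\item[(b)] If $\pi$ is $C^4$ near $(\theta_0,\sigma_0)$, then
\begin{equation}\label{eq:c}
\CE(\theta_0,\sigma_0)=\frac{c(\theta_0,\sigma_0)}{\nu}+O(n^{-2}),\qquad
c=\frac{\tau}{2}\cdot\frac{\sigma\partial_\sigma\pi-\sigma^2\tr(B\nabla_\theta^2\pi)}{\pi}.
\end{equation}
If $\pi$ is only $C^2$, the same holds with remainder $o(n^{-1})$.
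\end{enumerate}
\end{corollary}

The first assertion in (a) is the coverage statement of \citet[Theorem 3.1]{yang}. Formula \eqref{eq:c} gives the sign and the size of the error.

\subsection{Priors with higher-order coverage}

The equation $c=0$ is the heat equation
$\partial\pi/\partial(\sigma^2)=\frac12\tr(B\nabla^2_\theta\pi)$.
Write $\phi(\theta;\mu,S)$ for the $\mathcal N(\mu,S)$ density. For a nonzero measure $G$ on $\RR^d$, let
\begin{equation}\label{eq:mix}
\pi_{G,B}(\theta,\sigma)=\int\phi(\theta;\mu,\sigma^2B)\,G(d\mu).
\end{equation}

\begin{theorem}\label{thm:match}
Suppose that $n\Sigma$ converges to a positive definite matrix. Then $B$ converges to a positive definite matrix $B_\infty$, and the following hold.
\begin{enumerate}
\item[(a)] A fixed tempered prior with a positive $C^2$ density $\pi$ has $\CE=o(n^{-1})$ at every parameter value if and only if $\pi=\pi_{G,B_\infty}$ for some $G$.
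\item[(b)] If $\int(1+|\mu|)^{-k}G(d\mu)<\infty$ for some $k$, then the prior $\pi_{G,B}$ has $\CE=O(n^{-2})$ uniformly on compact sets. If $G$ has a density bounded away from $0$ and $\infty$, this holds uniformly on the whole parameter space $\RR^d\times(0,\infty)$.
\item[(c)] For every fixed proper prior with a positive $C^2$ density, there is a nonempty open set of parameter values at which $n\CE$ has a strictly negative limit.
\end{enumerate}
\end{theorem}

By (c), the rate $n^{-1}$ in Corollary~\ref{cor:rates} cannot be improved for any such proper prior. In \eqref{eq:mix}, Lebesgue measure $G$ gives the independent Jeffreys prior and a point mass gives a conjugate prior. Lebesgue measure plus a normal distribution fitted to historical data gives an informative prior whose error is $O(n^{-2})$ uniformly over all parameter values.

\subsection{Finite-sample property of a shrinkage BSCB}\label{sec:dom}

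As in \citet{naiman}, we compare bands by a weighted average width. For a probability distribution $F$ on $[a,b]$, consider $\int(h_B/h_F)\,dF$. If $dF\propto(\bm x^T\Sigma\bm x)^{1/2}dx$, this is the ratio of the areas of the two bands. Define
\[
Q_F=\tau^{-1}(2A-A_*)+\int u(x)u(x)^T\,dF(x).
\]

\begin{theorem}\label{thm:dom}
Let $0<\eta\le1$. Suppose that $A\succeq\eta\tau I$ and that $Q_F$ has three eigenvalues of the same sign with modulus at least $\eta$. There is $\nu_1$, depending only on $p$, $\alpha$ and $\eta$, such that for $\nu\ge\nu_1$ the BSCB under the improper prior \eqref{eq:stein} satisfies
\[
\CE(\theta_0,\sigma_0)>0\ \text{ for all }(\theta_0,\sigma_0),
\qquad
\int\frac{h_B}{h_F}\,dF<1\ \text{ for every data set}.
\]
\end{theorem}

\begin{proposition}\label{prop:Q}
The hypotheses of Theorem~\ref{thm:dom} hold for some $\eta>0$ in each of the following cases.
\begin{enumerate}
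\item[(i)] $F=F_*$, the conditional law of the maximizer of $x\mapsto|u(x)^TZ|$ given $N(Z)=\lambda$.
\item[(ii)] $F$ has at least three support points and $\lambda^2\ge2p$. The latter is true if $p\in\{2,3\}$, $\alpha\le0.05$, $V=I$ and all design points lie in $[a,b]$.
\item[(iii)] $p\ge4$ and $\det Q_F\ne0$.
\end{enumerate}
\end{proposition}

Replicating a design with independent errors does not change $A$ or $Q_F$. Hence, for any quadratic or cubic design in $[a,b]$ with enough replicates, some $95\%$ BSCB has coverage above $95\%$ everywhere and always has smaller area than the FSCB.

\section{Application to commonly used priors}\label{sec:appl}

Consider the normal-gamma prior $\theta\mid\sigma\sim\mathcal N(\mu,\sigma^2\mathcal P^{-1})$, $\sigma^{-2}\sim\mathrm{Gamma}(\alpha_0,\beta_0)$. With $\delta=(\theta-\mu)/\sigma$, formula \eqref{eq:c} gives
\[
c=\frac\tau2\Big\{\frac{2\beta_0}{\sigma^2}-2\alpha_0+\tr(B\mathcal P)-d+\delta^T(\mathcal P-\mathcal PB\mathcal P)\delta\Big\}.
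\]
As $\mathcal P$, $\alpha_0$ and $\beta_0$ tend to zero, $c$ tends to $-d\tau/2$. A vague conjugate prior therefore undercovers. For $\theta\sim\mathcal N(0,10^2I)$ and an independent half-normal prior on $\sigma$ with scale $5$,
\[
c=\frac\tau2\Big\{1-\frac{\sigma^2}{25}+\frac{\sigma^2\tr B}{10^2}-\frac{\sigma^2\theta^TB\theta}{10^4}\Big\},
\]
which is positive for small $\sigma$. Both signs agree with the simulations at $n=20$ in \citet[Table 3]{yang}, although the conjugate hyperparameters there are chosen from the data.

Theorem~\ref{thm:match} suggests the choice $\mathcal P=B^{-1}$ and $\alpha_0=\beta_0=0$. The posterior is still multivariate $t$, and $\CE=O(n^{-2})$ for every fixed guess $\mu$. By Theorem~\ref{thm:main}(b),
\[
\int\frac{h_B}{h_F}\,dF_*=1+\frac{\delta^TB^{-1}\delta-2d}{2\nu}+O_P(n^{-3/2}).
\]
A good guess narrows the band and a poor guess widens it. Neither changes the coverage at order $n^{-1}$.

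\section{Discussion}\label{sec:disc}

The first-order equivalence of the BSCB and the FSCB does not distinguish between priors. At the next order, a single heat operator decides whether a prior undercovers, matches or overcovers. Its positive solutions give a direct way to use historical information with coverage error $O(n^{-2})$.

The results have some limits. The errors are normal and the constants depend on the degree, so we do not cover the high-dimensional setting of \citet{yano}. The coverage statements allow the prior to depend on the design but not on the responses, and they treat posterior quantities as computed exactly. We have not evaluated $\nu_0$ or $\nu_1$. The gain in Theorem~\ref{thm:dom} is at most of order $n^{-1}$, and its prior has not been tuned for practical use.

\appendix

\section{Auxiliary results}\label{app:A}

Throughout, $\phi$ is the standard normal density on $\RR^d$. The constant $C$ may change from line to line. It depends only on $p$, $\alpha$, $M$ and, in the lemmas, on $k$. Note that $\lambda$ lies between the $1-\alpha$ quantiles of $|Z_1|$ and $|Z|$, so $1/C\le\lambda\le C$.

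\subsection{Integrals over the boundary of the band}

Let $\chi$ be the density of $|Z|$, let $\omega=Z/|Z|$, and put $s_\omega=t/N(\omega)\ge t$. For $\psi$ continuous along rays with $|\psi(z)|\le e^{k(1+|z|)}$, polar coordinates give
\begin{equation}\label{eq:S}
S_t[\psi]:=\frac{d}{dt}\int_{K_t}\psi\phi
=t^{-1}\E\big[\psi(s_\omega\omega)\,s_\omega\chi(s_\omega)\big].
\end{equation}
Since $|\nabla N|=1$ almost everywhere, this is the surface integral of $\psi\phi$ over $\partial K_t$. It vanishes for odd $\psi$. The function $u_z$ is odd and constant along rays.

\begin{lemma}\label{lem:surface}
We have $|S_t[\psi]|\le C/t$. If $\psi$ is a polynomial in $(u_z,z)$ whose degree and coefficients are bounded by $k$, then $|\partial_t^jS_t[\psi]|\le Ct^{-1-j}$ for $j\le2$. Moreover, $A$ is positive definite, and for every matrix $D$,
\[
\lambda S_\lambda[1]=\tau\ge1/C,\qquad
\lambda S_\lambda[u_zu_z^T]=A_*,\qquad
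S_\lambda[u_z^TDz]=\tr(AD).
\]
\end{lemma}

\begin{proof}
The bounds follow from \eqref{eq:S}, because $t\partial_t$ acts inside the expectation as $s\partial_s$ and $\chi$ has Gaussian decay. The first two identities follow from $(s\chi(s))'=(d-s^2)\chi(s)$. The third is the divergence theorem for $\phi(z)Dz$ on $K_\lambda$, whose outer unit normal is $u_z$. For $s\ge\lambda$ we have $s\chi(s)\ge\PP(|Z|>s)/C$. Averaging this at $s=s_\omega$ gives $\tau\ge\alpha/C$.

For a unit vector $y$, the function $s\mapsto\PP(Z\in K_\lambda\mid y^TZ=s)$ is even, nonzero and compactly supported. It is log-concave by Pr\'ekopa's theorem, and hence nonincreasing in $|s|$. Its covariance with $1-s^2$ under $\mathcal N(0,1)$ is therefore positive, and this covariance is $y^TAy$.
\end{proof}

The next lemma deals with the lack of smoothness of the supremum. For $\Delta:U\times\RR^d\to\RR$, let
\[
K_t(\Delta)=\{z:u^Tz\le t+\Delta(u,z)\text{ for all }u\in U\}.
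\]

\begin{lemma}\label{lem:pert}
Let $t,\delta>0$. Suppose that on each ball $|z|\le j$, $j=1,2,\dots$, the function $\psi$ is bounded and Lipschitz with constant $e^{kj}$, and $\Delta$ is bounded and Lipschitz in $(u,z)$ with constant $\delta e^{kj}$. Then
\[
\Big|\int_{K_t(\Delta)}\psi\phi-\int_{K_t}\psi\phi-S_t[\psi(z)\Delta(u_z,z)]\Big|
\le C\delta^2(t+t^{-1})^C.
\]
\end{lemma}

\begin{proof}
For $\eta>0$ define
\[
e_\eta(z)=\max_{|y|\le\eta}\{N(z+y)-N(z)-u_z^Ty\}
=\max_{u\in U}\{u^Tz+\eta|u-u_z|\}-N(z).
\]
The first expression in braces is nonnegative and convex in $y$. The ball $|y|\le\eta$ lies in the convex hull of the points $\pm y_i$, where $y_i$ is $\eta\sqrt d$ times the $i$th coordinate vector. Hence
\[
e_\eta(z)\le\sum_{i=1}^d\{N(z+y_i)+N(z-y_i)-2N(z)\}.
\]
The Hessian of $y\mapsto\E N(Z+y)$ is $\E[u_{Z+y}Z^T]$, which has norm at most one. Thus $\E e_\eta(Z)\le C\eta^2$. By homogeneity and convexity, $e_\eta(s\omega)=se_{\eta/s}(\omega)\ge e_\eta(\omega)$ for $s\le1$. Restricting to $|Z|\le1$ gives
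\begin{equation}\label{eq:margin}
\E e_\eta(\omega)\le C\eta^2\qquad\text{for all }\eta>0.
\end{equation}

Write $\lesssim$ for an inequality up to a factor $C(t+t^{-1})^C$. If $|N(z)-t|>t/2$, the indicators of $K_t(\Delta)$ and $K_t$ can differ only when $\delta e^{k(1+|z|)}\ge t/2$. By Markov's inequality, these points contribute $\lesssim\delta^2$.

On the ray through $\omega$, the remaining points are $z=s\omega$ with $|s-s_\omega|\le s_\omega/2$. Put $j=\lceil2s_\omega\rceil$, $\eta=\delta e^{kj}$ and $\Delta_\omega=\Delta(u_\omega,s_\omega\omega)$. On this segment $t/2\le s\le j$ and $N(z)=ts/s_\omega$. Also
\[
0\le\max_{u\in U}\{u^Tz-\Delta(u,z)\}-\{N(z)-\Delta(u_\omega,z)\}
\le e_\eta(z)\le je_{2\eta/t}(\omega).
\]
The indicators of $K_t(\Delta)$ and $\{N\le t+\Delta_\omega\}$ agree unless $|N(z)-t|\le\eta$, and in that case $|\Delta(u_\omega,z)-\Delta_\omega|\le\eta^2j/t$. So they disagree on a set of $s$ of length at most
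\[
(2j/t)\{\eta^2j/t+je_{2\eta/t}(\omega)\}.
\]
On the segment, $\psi(s\omega)\chi(s)$ is bounded and Lipschitz with constant $Ce^{Cj-j^2/32}$. Its integral against $\one\{N\le t+\Delta_\omega\}-\one\{N\le t\}$ therefore equals
$\psi(s_\omega\omega)\chi(s_\omega)s_\omega\Delta_\omega/t$
with error $\lesssim\eta^2e^{Cj-j^2/32}$. This remains true if $|\Delta_\omega|>t/2$, since then $|\Delta_\omega|\le2\eta^2/t$.

Now average over $\omega$. The main terms give $S_t[\psi\Delta]$ by \eqref{eq:S}. By \eqref{eq:margin}, the directions with a given $j$ contribute an error $\lesssim\delta^2e^{Cj-j^2/32}$, which is summable over $j$.
\end{proof}

\subsection{The reference distribution}

The joint density of $(T,W)$ is
\begin{equation}\label{eq:q}
q(t,w)=c_\nu\exp\big[-d\cdot v-\tfrac12|t|^2e^{-2v}-\nu\{v+\tfrac12(e^{-2v}-1)\}\big],
\qquad v=\eps w,
\end{equation}
where $c_\nu$ is bounded by Stirling's formula. Let $\bar q$ be the density of $T$. Its covariance matrix is $\nu^*I$, where $\nu^*=\nu/(\nu-2)$.

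\begin{lemma}\label{lem:q}
For each $k$, the following hold for all large $\nu$.
\begin{enumerate}
\item[(i)] $\Lambda^kq\le C$, $\E\Lambda(T,W)^k\le C$ and $\E\Lambda(\xi)^k\le C$.
\item[(ii)] If $|\Psi'(v)|+|\Psi''(v)|\le\delta e^{k|v|}$, then $\E\Psi(\eps W)=\Psi(0)+O(\delta\eps^2)$.
\item[(iii)] $\int(1+|t|)^k|\nabla^j(\bar q-\phi)|\,dt=O(\eps^2)$ for $0\le j\le4$, and $\lambda_\nu=\lambda+O(\eps^2)$.
\item[(iv)] For $j=1,2,3$ there are constants $a_j=O(\eps^2)$ such that
\[
\E[(\eps W)^j\mid T=t]=a_j+\tfrac12\eps^2|t|^2\one\{j=1\}+O(\eps^4(1+|t|)^6).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The expression in braces in \eqref{eq:q} is at least $\min(v^2,|v|)/C$. Maximizing over $t$ gives
$\Lambda^kq\le C\exp\{(2k+d)|w|-\min(w^2,\sqrt\nu|w|)/C\}$,
which is bounded for large $\nu$. Using this with a larger $k$ gives the moment bounds in (i).

For $m\in\{\nu,n\}$, the expansion of the digamma function gives $\E\log(\chi^2_m/\nu)=O(\nu^{-1})$. In particular $\E(\eps W)=O(\eps^2)$, and (ii) follows from Taylor's formula and (i).

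The same argument, applied in a weighted $L^1$ norm to $\bar q(t)=\E[e^{-d\eps W}\phi(e^{-\eps W}t)]$ and its derivatives, gives the first claim in (iii). The second follows because, by Lemma~\ref{lem:surface}, the density $S_t[1]$ of $N(Z)$ is at least $1/C$ for $|t-\lambda|\le1/C$.

Finally, \eqref{eq:q} shows that $\eps W=\eps W'+\frac12\log(1+\eps^2|T|^2)$, where $e^{-2\eps W'}\sim\chi_n^2/\nu$ is independent of $T$. We have $\E(\eps W')=O(\eps^2)$ and $|W'|\le|W|+|T|^2$. Expanding the powers gives (iv) with $a_j=\E(\eps W')^j$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:B}

Put $R=r+\rho^2\eps^4$. If $R=0$, the prior is the independent Jeffreys prior and the bands coincide, so assume $R>0$. Write $O^*(\delta)$ for a quantity bounded by $C\delta\Lambda(\xi)^C$. In Sections \ref{sec:B1}--\ref{sec:B3}, the data set is fixed and lies in
\[
\mathcal G=\{(r+\rho\eps)\Lambda(\xi)^{C_0}\le1/C_0\}.
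\]
The constant $C_0$ is chosen last, so that the finitely many quantities of order $O^*(r+\rho\eps)$ below are as small as required. Lemma~\ref{lem:q}(i) and Markov's inequality give
\begin{equation}\label{eq:bad}
\PP_{\theta_0,\sigma_0}(\mathcal G^c)\le C(r+\rho\eps)^4\le CR.
\end{equation}

\subsection{The posterior and the point estimator}\label{sec:B1}

Write $\theta=\hat\theta+\hat\sigma\Sigma^{1/2}t$ and $\sigma=\hat\sigma e^{\eps w}$. The likelihood is proportional to $q(t,w)$, and
\[
(z,v)=\eps(e^{-\eps W}t-Z,\;w-W),\qquad dz\,dv=\eps^{d+1}e^{-d\eps W}dt\,dw.
\]
The posterior is thus proportional to $\eps^{-d-1}e^{d\eps W}q(t,w)\,\Pi_0(dz,dv)$. Since $\Lambda(z/\eps,v/\eps)\le\Lambda(t,w)\Lambda(\xi)^2$, Lemma~\ref{lem:q}(i) yields
\[
(1+|t|^2)q(t,w)\le C\Lambda(\xi)^{2M}\Lambda(z/\eps,v/\eps)^{-M}.
\]
By \eqref{eq:r}, replacing $\Pi_0$ by $f\,dz\,dv$ changes this measure by $O^*(r)$ in total variation weighted by $1+|t|^2$. This holds for every data set, so the posterior is proper and $\theta$ has finite second moments. All approximations of measures below are in this weighted norm.

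On $\mathcal G$ we have $1/2\le f\le2$ along the segment from $0$ to $-\eps\xi$. Define
\[
\hat f(z,v)=f(e^{-\eps W}z-\eps Z,\;v-\eps W)/f(-\eps\xi),
\]
and define $\hat g$ and $\hat D$ from $\hat f$ as $g$ and $D$ were defined from $f$. Then $\hat g-g=O^*(\rho\eps)$, and every other coefficient of $\hat f-f$ is $O^*(\rho^2\eps)$. In particular $\hat D-D=O^*(\rho^2\eps)$. Up to $O^*(r)$, an unnormalized posterior density is $q(t,w)\hat f(\eps t,\eps w)$.

Integrate out $w$ one monomial at a time, using Lemma~\ref{lem:q}(iv). With $\hat D_1=\hat D+\hat g\hat g^T$, the result is, up to $O^*(R)$,
\[
\bar q(t)\big\{1+a_0+\eps\hat g^Tt+\tfrac12\eps^2t^T\hat D_1t+P_0(t)\big\}.
\]
Here $a_0=O^*(\rho^2\eps^2)$ comes from the monomials $v$, $v^2$ and $v^3$. The odd polynomial $P_0$ comes from $z_iv$, $z_iv^2$ and $z_iz_jz_l$, and has coefficients $O^*(\rho^2\eps^3)$. The monomials $z_iz_jv$ contribute $O^*(\rho^2\eps^4)$. The total mass is $1+a_0+\frac12\eps^2\tr\hat D_1+O^*(R)$. Hence, up to $O^*(R)$, the posterior law of $t$ has density
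\begin{equation}\label{eq:post}
\bar q(t)\big\{1+\eps\hat g^Tt+\tfrac12\eps^2(t^T\hat D_1t-\tr\hat D_1)+\hat P(t)\big\},
\end{equation}
where $\hat P(t)=P_0(t)-(a_0+\frac12\eps^2\tr\hat D_1)\eps\hat g^Tt$ is odd.

Let $P$ be the nonrandom polynomial formed in the same way from $f$. Its coefficients are $O(\rho^2\eps^3)$, and those of $\hat P-P$ are $O^*(\rho^2\eps^4)$. The posterior mean $m$ of $t$ therefore satisfies
\begin{equation}\label{eq:mean}
m=\eps\nu^*\hat g+m_3+O^*(R),\qquad m_3=\int tP(t)\bar q(t)\,dt=O(\rho^2\eps^3),
\end{equation}
with $m_3$ nonrandom. Since $\bm x^T\{\E(\theta\mid\bm Y)-\hat\theta\}=\se(x)u(x)^Tm$, this proves the first bound in part (b).

\subsection{The posterior variance}\label{sec:B2}

Put $t=y+m$ in \eqref{eq:post}, expand in $m$, and keep the part that is even in $y$. For an even term of \eqref{eq:post} this retains the Taylor terms of even order in $m$, and for an odd term those of odd order. We have $|m|\le1$ and $m=\eps\hat g+O^*(R+\rho\eps^3)$. By Lemma~\ref{lem:q}(iii), the even parts of the four terms are, up to $O^*(R)$,
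\begin{gather*}
\bar q+\tfrac12\eps^2\{(\hat g^Ty)^2-|\hat g|^2\}\phi,\qquad
-\eps^2\{(\hat g^Ty)^2-|\hat g|^2\}\phi,\\
\tfrac12\eps^2(y^T\hat D_1y-\tr\hat D_1)\phi,\qquad 0.
\end{gather*}
Indeed, the four Taylor remainders are $O^*(|m|^4)$, $O^*(\rho\eps|m|^3)$, $O^*(\rho^2\eps^2|m|^2)$ and $O^*(\rho^2\eps^3|m|)$. Adding the four parts shows that, uniformly over even $\psi$ with $|\psi(y)|\le1+|y|^2$,
\begin{equation}\label{eq:even}
\E[\psi(t-m)\mid\bm Y]=\int\psi\bar q+\frac{\eps^2}2\int\psi(y)(y^T\hat Dy-\tr\hat D)\phi(y)\,dy+O^*(R).
\end{equation}
Taking $\psi(y)=(u^Ty)^2$ gives, uniformly in $u\in U$,
\begin{equation}\label{eq:sd}
s(u):=\{\operatorname{Var}(u^Tt\mid\bm Y)/\nu^*\}^{1/2}=1+\tfrac12\eps^2u^T\hat Du+O^*(R).
\end{equation}

\subsection{The critical constant and the bandwidth}\label{sec:B3}

The BSCB contains the curve with parameter $t$ exactly when $u^T(t-m)\le\hat\lambda s(u)$ for all $u\in U$, where $\hat\lambda=\sqrt{\nu^*}\lambda_B$. For small $|\beta|$, let $\mathrm{pr}(\beta)$ be the posterior probability of this event with $\lambda_\nu+\beta$ in place of $\hat\lambda$. By \eqref{eq:sd}, the corresponding set of $t-m$ lies between the symmetric sets $K_{\lambda_\nu}(\Delta_\pm)$, where
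\[
\Delta_\pm(u)=\beta+\tfrac12\eps^2\lambda u^T\hat Du\pm\{\beta^2+CR\Lambda(\xi)^C\}.
\]
Lemma~\ref{lem:pert} applies to $\Delta_\pm$ with $\delta=C|\beta|+O^*(\rho^2\eps^2+R)$.

Use \eqref{eq:even} for the indicators of these sets. The density $\bar q$ is a scale mixture of normal densities. We apply Lemma~\ref{lem:pert} to each component and average by Lemmas \ref{lem:surface} and \ref{lem:q}(ii),(iii). This gives
\[
\int_{K_{\lambda_\nu}(\Delta_\pm)}\bar q=1-\alpha+S_\lambda[\Delta_\pm(u_z)]+O(\eps^2\delta+\delta^2).
\]
By Lemma~\ref{lem:pert} again, the second term in \eqref{eq:even} equals $-\frac12\eps^2\tr(A\hat D)+O^*(\rho^2\eps^2)(\eps^2+\delta)$. The identities of Lemma~\ref{lem:surface} now give
\[
\mathrm{pr}(\beta)=1-\alpha+\frac\tau\lambda(\beta-\bar\beta)+O^*(R)+O(\beta^2+\eps^2|\beta|),
\qquad
\bar\beta=\frac{\eps^2\lambda}{2\tau}\tr\{(A-A_*)\hat D\}.
\]
Take $\beta=\bar\beta\pm\beta_1$ with $\beta_1=C_1R\Lambda(\xi)^{C_1}$. The error is then $O^*(R)+O(\beta_1^2+\eps^2\beta_1)$, with constants that do not depend on $C_1$. Choose $C_1$ large, and then $C_0$ and $\nu_0$ large. Since $\tau/\lambda\ge1/C$, we obtain $\mathrm{pr}(\bar\beta-\beta_1)<1-\alpha<\mathrm{pr}(\bar\beta+\beta_1)$. Hence $\hat\lambda=\lambda_\nu+\bar\beta+O^*(R)$, and
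\begin{equation}\label{eq:width}
\hat\lambda s(u)=\lambda_\nu+\eps^2\lambda\,\ell_u(\hat D)+O^*(R).
\end{equation}
As $h_B(x)/h_F(x)=\hat\lambda s(u(x))/\lambda_\nu$ and $\hat D-D=O^*(\rho^2\eps)$, part (b) follows.

\subsection{The coverage probability}

Now let the data be random, with true parameter $(\theta_0,\sigma_0)$, and write $v=\eps W$. The true value of $t$ is $e^vZ$. The band covers exactly when
\begin{equation}\label{eq:cover}
u^T(Z-e^{-v}m)\le e^{-v}\hat\lambda s(u)\qquad\text{for all }u\in U.
\end{equation}
By definition,
\[
\hat g=e^{-v}(\nabla_z\log f)(-\eps\xi),\qquad
\hat D=e^{-2v}(\nabla_z^2\log f)(-\eps\xi)+(\partial_v\log f)(-\eps\xi)\,I.
\]
On $\mathcal G$, all derivatives of $\log f$ of orders one to four, other than the first derivatives in $z$, are $O^*(\rho^2)$ along the segment from $0$ to $-\eps\xi$. Taylor's formula gives
\begin{align*}
e^v\hat g&=g(v)-\eps H(v)Z+\eps^2g_2(Z)+O^*(\rho^2\eps^3),\\
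\hat D&=D(v)+\eps D_2(Z)+O^*(\rho^2\eps^2).
\end{align*}
Here $g(v)$, $H(v)$ and $D(v)$ are polynomials in $v$ that equal $g$, $H$ and $D$ at $v=0$. The map $g_2$ is homogeneous quadratic and $D_2$ is linear. All their coefficients are nonrandom and $O(\rho^2)$, except for $g=O(\rho)$. Put
\[
\zeta=\zeta(v)=\eps\nu^*e^{-2v}g(v)+m_3,\qquad t_v=e^{-v}\lambda_\nu.
\]
Then \eqref{eq:mean} becomes $e^{-v}m=\zeta-\eps^2e^{-2v}H(v)Z+\eps^3g_2(Z)+O^*(R)$.

Substitute this and \eqref{eq:width} into \eqref{eq:cover}. On $\mathcal G$, the coverage event lies between the two events $\{Z-\zeta\in K_{t_v}(\Delta^\pm)\}$, where
\begin{align*}
\Delta^\pm(u,y)&=\Delta_0(u,y)+\Delta_1(u,y)\pm CR\Lambda(y,W)^C,\\
\Delta_0(u,y)&=\eps^2\{\lambda e^{-v}\ell_u(D(v))-e^{-2v}u^TH(v)y\},\\
\Delta_1(u,y)&=\eps^3\lambda\,\ell_u(D_2(y))+\eps^3u^Tg_2(y)-\eps^2e^{-2v}u^TH(v)\zeta.
\end{align*}
By \eqref{eq:bad}, it suffices to compute the probabilities of these two events on the whole sample space. Under $(u,y)\mapsto(-u,-y)$, the function $\Delta_0$ is even and $\Delta_1$ is odd. Up to factors $Ce^{C|W|}$, their coefficients are bounded by $\rho^2\eps^2$ and $\rho^2\eps^3$ respectively, and $|\zeta|$ is bounded by $\rho\eps$.

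Condition on $W$, and suppose first that $|\zeta|\le1$. The density of $Z-\zeta$ is $\psi\phi$ with $\psi(y)=\exp(-\zeta^Ty-|\zeta|^2/2)$. By Lemma~\ref{lem:pert}, each conditional probability equals
\[
\int_{K_{t_v}}\psi\phi+S_{t_v}\big[\psi(y)(\Delta_0+\Delta_1)(u_y,y)\big]+O(Re^{C|W|}).
\]
By symmetry, the first term is $\int_{K_{t_v}}\phi-\frac12\zeta^TA_{t_v}\zeta+O(|\zeta|^4)$, where $A_t=\int_{K_t}(I-yy^T)\phi$. In the second term, expand $\psi$ to first order in $\zeta$. The functions $\Delta_1(u_y,y)$ and $(\zeta^Ty)\Delta_0(u_y,y)$ are odd, so their boundary integrals vanish. The remaining terms, apart from $\Delta_0$, are $O(\rho^2\eps^4e^{C|W|})$. Each conditional probability is therefore
\begin{equation}\label{eq:cond}
\int_{K_{t_v}}\phi+\Psi(v)+O(Re^{C|W|}),\qquad
\Psi(v)=S_{t_v}[\Delta_0(u_y,y)]-\tfrac12\zeta^TA_{t_v}\zeta.
\end{equation}
By Lemma~\ref{lem:surface} and $\partial_tA_t=S_t[I-yy^T]$, the function $\Psi$ and its first two derivatives are $O(\rho^2\eps^2e^{C|v|})$. If $|\zeta|>1$, then $1<|\zeta|^4\le CRe^{C|W|}$, so \eqref{eq:cond} holds in that case too.

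Take the expectation over $W$. The first term in \eqref{eq:cond} has mean exactly $1-\alpha$, by the definition of $\lambda_\nu$. Lemma~\ref{lem:q}(ii) gives $\E\Psi(\eps W)=\Psi(0)+O(\rho^2\eps^4)$. Since $\zeta(0)=\eps g+O(\rho\eps^3)$ and $\lambda_\nu=\lambda+O(\eps^2)$,
\[
\Psi(0)=\eps^2\big\{\lambda S_\lambda[\ell_{u_y}(D)]-S_\lambda[u_y^THy]-\tfrac12g^TAg\big\}+O(\rho^2\eps^4).
\]
By Lemma~\ref{lem:surface}, the first term in braces is $\frac12\tr(AD)=\frac12\{\tau\kappa+\tr(AH)\}$, and $S_\lambda[u_y^THy]=\tr(AH)$. This proves part (a). \qed

\section{Proofs of the remaining results}\label{app:C}

We use the following consequence of Taylor's formula twice. Suppose that $\Pi_0$ has a $C^4$ density $\pi_0$ with $\pi_0(0)=1$ and
\begin{equation}\label{eq:global}
|\nabla_z\pi_0|\le C'\rho\Lambda^{C'},\qquad
|\text{every other derivative of order }1,\dots,4|\le C'\rho^2\Lambda^{C'}.
\end{equation}
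Its cubic Taylor polynomial $f$ satisfies $|\pi_0-f|=O(\rho^2|(z,v)|^4\Lambda^{C'})$. Choose $M$ large in terms of $C'$ and $d$. Then $f$ has size $\rho$, and $r=O(\rho^2\eps^4)$ because $\Lambda(z,v)\le\Lambda(z/\eps,v/\eps)$.

\subsection{Proof of Corollary \ref{cor:rates}}

Normalize $\Pi_0$ so that its density near $0$ is $\pi(\theta_0+\sigma_0Jz,\sigma_0e^v)/\pi(\theta_0,\sigma_0)$. The matrices $J$ and $J^{-1}$ are bounded. In the continuous, order $s$, $C^2$ and $C^4$ cases, this density differs from a polynomial $f$ by $o(1)$, $O(|(z,v)|^s)$, $o(|(z,v)|^2)$ and $O(|(z,v)|^4)$ respectively, uniformly in $n$. In each case $f$ has size $1$ for a large fixed $M$.

Choose $k$ such that $\int\Lambda^{-k}|\Pi_0-f\,dz\,dv|$ is bounded in $n$, and take $M\ge k+d+5$. Outside a ball of small fixed radius $\delta$ we have $\Lambda(z/\eps,v/\eps)\ge\max\{\Lambda(z,v),\delta/\eps\}$. This region contributes $O(\eps^4)$ to \eqref{eq:r}. Inside the ball, rescale by $\eps$ and use dominated convergence. In the four cases, $r$ is $o(1)$, $O(\eps^s)$, $o(\eps^2)$ and $O(\eps^4)$. In the last two, $\kappa=\sigma\partial_\sigma\pi/\pi$ and $H+gg^T=\sigma^2J(\nabla^2_\theta\pi)J/\pi$ at the base point. Theorem~\ref{thm:main}(a) gives all the claims. \qed

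\subsection{Proof of Theorem \ref{thm:match}}

The curves $u(x)$ converge uniformly on $[a,b]$. Hence $N$, $\lambda$, $A$, $\tau$ and $B$ converge to the corresponding quantities for the limiting matrix, and the limits of $A$ and $B$ are positive definite by Lemma~\ref{lem:surface}. Put $t=\sigma^2$. For a fixed tempered prior with positive $C^2$ density, Corollary~\ref{cor:rates} gives
\begin{equation}\label{eq:lim}
n\CE\to\tau_\infty\,t\,\mathcal L\pi/\pi,\qquad
\mathcal L=\partial_t-\tfrac12\tr(B_\infty\nabla_\theta^2).
\end{equation}

(a) By \eqref{eq:lim}, the error is $o(n^{-1})$ everywhere if and only if $\mathcal L\pi=0$. Mixtures $\pi_{G,B_\infty}$ that are finite everywhere satisfy this equation. For the converse we use Widder's theorem: every nonnegative classical solution of $\partial_t\pi=\frac12\tr\nabla^2\pi$ on $\RR^d\times(0,\infty)$ has the form $\int\phi(\theta;\mu,tI)G(d\mu)$ for a nonnegative measure $G$. See \citet{widder} for $d=1$ and \citet{aronson} for general $d$. Applying it in the variable $B_\infty^{-1/2}\theta$ gives $\pi=\pi_{G,B_\infty}$.

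(b) For $\pi_{G,B}$ we have $c=0$. On compact sets, this density is bounded below and has bounded derivatives up to order four, uniformly in $n$. It is tempered uniformly in $n$, because
\[
\int(1+|\theta|)^{-k}\phi(\theta;\mu,\sigma^2B)\,d\theta=O\{(1+\sigma)^k(1+|\mu|)^{-k}\}.
\]
The proof of Corollary~\ref{cor:rates} thus gives $r=O(\eps^4)$ uniformly on compact sets.

Now let $G$ have a density bounded away from $0$ and $\infty$. At every base point,
$\pi_0(z,v)=\int\phi(z;y,e^{2v}A/\tau)\,\gamma_0(y)\,dy$
for a function $\gamma_0$ bounded by the ratio of the two bounds. Differentiating the kernel gives \eqref{eq:global} with $\rho=1$, uniformly in the base point and in $n$. In both cases Theorem~\ref{thm:main}(a) completes the proof.

(c) By \eqref{eq:lim} and continuity, it suffices to rule out $\mathcal L\pi\ge0$ everywhere. Suppose that this holds, and let $I(t)=\int\pi\,d\theta>0$. Propriety means $\int_0^\infty I(t)\,dt/t<\infty$. Take smooth compactly supported functions $0\le\psi_j\uparrow1$ with $|\nabla^2\psi_j|=O(j^{-2})$. For $0<t_1<t_2$, integration by parts gives
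\[
\Big[\int\psi_j\pi\,d\theta\Big]_{t=t_1}^{t=t_2}\ge-O(j^{-2})\int_{t_1}^{t_2}I(t)\,dt.
\]
Letting $j\to\infty$ shows that $I$ is nondecreasing. Then $\int_0^\infty I(t)\,dt/t=\infty$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:dom}}

Here constants may also depend on $\eta$. Write $\bar A=A/\tau$ and $Q=Q_F$. The matrices $\bar A$, $A_*/\tau$ and $\int uu^TdF$ are positive semidefinite with trace one, so $-I\preceq Q\preceq3I$. Let $\varsigma=\pm1$ be the common sign of the three eigenvalues. Rescaling their eigenvectors gives a $3\times d$ matrix $L$ with
\[
LQL^T=\varsigma I_3,\qquad \tfrac13I_3\preceq LL^T\preceq\eta^{-1}I_3.
\]
Put $\beta=\eta/6$, $\gamma=\beta\eta/2$ and $\Gamma=L(\bar A-\beta Q)L^T$. The eigenvalues of $\Gamma$ lie in $[\eta/6,\,1+1/\eta]$. Let $Z'\sim\mathcal N(0,\Gamma)$, fix any $\mu\in\RR^d$, and define the prior by
\begin{equation}\label{eq:stein}
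\pi(\theta,\sigma)=\exp\{\varsigma\gamma\,k(LJ^{-1}(\theta-\mu),\sigma)\},\qquad
k(y,\sigma)=-\E\log|y+\sigma Z'|.
\end{equation}

We first bound the remainder. The function $k$ satisfies
\begin{equation}\label{eq:k}
\begin{gathered}
\sigma\partial_\sigma k=\sigma^2\tr(\Gamma\nabla_y^2k),\qquad
k=-\log(\sigma+|y|)+O(1),\\
|\nabla_y^jk|\le C(\sigma+|y|)^{-j}\quad(1\le j\le8).
\end{gathered}
\end{equation}
The first relation is the heat equation. For the others, scale to $\sigma=1$. Split $\log|y|$ into an integrable function of compact support and a smooth function whose $j$th derivatives are $O((1+|y|)^{-j})$, and convolve each with the normal density.

At a base point, put $y_0=LJ^{-1}(\theta_0-\mu)$ and $\rho=\sigma_0/(\sigma_0+|y_0|)$. For $y=y_0+\sigma_0Lz$ and $\sigma=\sigma_0e^v$, the ratio $(\sigma+|y|)/(\sigma_0+|y_0|)$ lies between $1/(C\Lambda)$ and $C\Lambda$. By \eqref{eq:k}, $\pi_0\le C\Lambda$, and the $j$th derivatives of $\log\pi_0$ in $z$ are $O(\rho^j\Lambda^j)$. By the heat equation, any derivative involving $v$ is a combination of $z$-derivatives of order at least two, multiplied by powers of $e^{2v}$. Hence \eqref{eq:global} holds, and $r\le C\rho^2\eps^4$ at every base point, with the same $M$.

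Next we compute the leading terms. Let $\iota=\sigma_0^2\,\E|y_0+\sigma_0Z'|^{-2}$. Jensen's inequality gives $\iota\ge\rho^2/C$ and $\sigma_0^2|\nabla_yk|^2\le\iota$ at the base point. We have $g=\varsigma\gamma\sigma_0L^T\nabla_yk$ and $H=\varsigma\gamma\sigma_0^2L^T(\nabla_y^2k)L$. The Laplacian of $\log|y|$ in $\RR^3$ is $|y|^{-2}$. Therefore
\[
\tr(QH)=-\gamma\iota,\qquad
\kappa=\tr(\bar AH)+\beta\gamma\iota,\qquad
g^T\bar Ag\le\gamma^2\iota/\eta=\beta\gamma\iota/2.
\]
It follows that
\begin{gather*}
\tau\kappa-\tr(AH)-g^TAg\ge\tau\beta\gamma\iota/2,\\
\int\ell_{u(x)}(D)\,dF=\tfrac12\big[\kappa+\tr\{(Q-\bar A)H\}\big]=-\tfrac12(1-\beta)\gamma\iota.
\end{gather*}
Theorem~\ref{thm:main}(a) gives $\CE\ge\rho^2\eps^2(1/C-C\eps^2)$ at every parameter value. For a given data set, apply Theorem~\ref{thm:main}(b) with base point $(\hat\theta,\hat\sigma)$, so that $\Lambda(\xi)=1$. For large $\nu$ it gives
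$\int(h_B/h_F)\,dF\le1-\rho^2\eps^2(1/C-C\eps)$.
Since $\rho>0$, both claims follow. \qed

\subsection{Proof of Proposition \ref{prop:Q}}

Since $A$ is positive definite, we only need three nonzero eigenvalues of $Q_F$ with the same sign.

(i) Write $u_z=\pm u(x_z)$. The conditional law is $F_*(\cdot)=S_\lambda[\one\{x_z\in\cdot\}]/S_\lambda[1]$. By Lemma~\ref{lem:surface}, $\int uu^TdF_*=A_*/\tau$. Hence $Q_{F_*}=2A/\tau$ is positive definite, and $d\ge3$.

(ii) For $y\in\RR^d$, convexity gives $N(z+hy)\ge N(z)+hy^Tu_z$. Thus
\[
\PP\{N(Z+hy)\le\lambda\}\le\PP\{N(Z)\le\lambda-hy^Tu_Z\}.
\]
Both sides are even in $h$, and they agree at $h=0$. The second derivative of the left side at $0$ is $-y^TAy$. By polar coordinates and $s\chi'(s)=(p-s^2)\chi(s)$, that of the right side is $-\lambda^{-1}S_\lambda[(|z|^2-p)(y^Tu_z)^2]$. Since $|z|\ge\lambda$ on $\partial K_\lambda$, we obtain $A\succeq(1-p/\lambda^2)A_*$. If $\lambda^2\ge2p$, then $Q_F\succeq\int uu^TdF$. The latter matrix has rank at least three, because any three distinct vectors $\bm x$ are linearly independent.

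For the last claim we use the geometric Brascamp--Lieb inequality \citep{ball}. It states that if unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum c_iu_iu_i^T=I$, then
$\int\prod_i\psi_i(u_i^Tz)^{c_i}dz\le\prod_i(\int\psi_i)^{c_i}$
for nonnegative integrable functions $\psi_i$. Its application to Gaussian measure follows \citet{schechtman}. If $V=I$, take $u_i=u(x_i)$ and $c_i=\bm x_i^T\Sigma\bm x_i$, and let each $\psi_i$ be the standard normal density times $\one_{[-\lambda,\lambda]}$. This gives $1-\alpha\le\{2\Phi(\lambda)-1\}^{p+1}$, where $\Phi$ is the normal distribution function. Now $\{2\Phi(2)-1\}^3<0.87$ and $\{2\Phi(\sqrt6)-1\}^4<0.945$. Hence $\lambda^2>2p$ when $p\in\{2,3\}$ and $\alpha\le0.05$.

(iii) Among $d\ge5$ nonzero eigenvalues, three have the same sign. \qed

\begin{thebibliography}{99}

\bibitem[Aronson(1968)]{aronson}
Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 607--694.

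\bibitem[Ball(1989)]{ball}
Ball, K. (1989). Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, 251--260. Springer.

\bibitem[Berger(1980)]{berger}
Berger, J. (1980). A robust generalized Bayes estimator and confidence region for a multivariate normal mean. \emph{Ann. Statist.} 8, 716--761.

\bibitem[Brown(1966)]{brown}
Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.

\bibitem[Casella and Hwang(2012)]{casella}
Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. \emph{Statist. Sci.} 27, 51--60.

\bibitem[Datta and Mukerjee(2004)]{datta}
Datta, G. S. and Mukerjee, R. (2004). \emph{Probability Matching Priors: Higher Order Asymptotics}. Springer.

\bibitem[Ghosh and Mukerjee(1993)]{ghosh}
Ghosh, J. K. and Mukerjee, R. (1993). Frequentist validity of highest posterior density regions in the multiparameter case. \emph{Ann. Inst. Statist. Math.} 45, 293--302.

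\bibitem[Hartigan(1966)]{hartigan}
Hartigan, J. A. (1966). Note on the confidence-prior of Welch and Peers. \emph{J. R. Statist. Soc. B} 28, 55--56.

\bibitem[Joshi(1967)]{joshi}
Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. \emph{Ann. Math. Statist.} 38, 1868--1875.

\bibitem[Naiman(1984)]{naiman}
Naiman, D. Q. (1984). Average width optimality of simultaneous confidence bounds. \emph{Ann. Statist.} 12, 1199--1214.

\bibitem[Schechtman and Schmuckenschl\"ager(1995)]{schechtman}
Schechtman, G. and Schmuckenschl\"ager, M. (1995). A concentration inequality for harmonic measures on the sphere. In \emph{Geometric Aspects of Functional Analysis}, Oper. Theory Adv. Appl. 77. Birkh\"auser.

\bibitem[Stein(1981)]{stein}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

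\bibitem[Sweeting(2001)]{sweeting}
Sweeting, T. J. (2001). Coverage probability bias, objective Bayes and the likelihood principle. \emph{Biometrika} 88, 657--675.

\bibitem[Welch and Peers(1963)]{welch}
Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. \emph{J. R. Statist. Soc. B} 25, 318--329.

\bibitem[Widder(1944)]{widder}
Widder, D. V. (1944). Positive temperatures on an infinite rod. \emph{Trans. Amer. Math. Soc.} 55, 85--95.

\bibitem[Yang et al.(2026)]{yang}
Yang, F., Han, Y., Liu, W. and Hall, I. (2026). Bayesian simultaneous credible bands for polynomial regression. arXiv:2606.28015.

\bibitem[Yano and Kato(2020)]{yano}
Yano, K. and Kato, K. (2020). On frequentist coverage errors of Bayesian credible sets in moderately high dimensions. \emph{Bernoulli} 26, 616--641.

\end{thebibliography}

\end{document}
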